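# The Limits of Φ-No-Regret Learning with Infinitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenwald and Jafari's theory of Φ-no-regret learning has two existence results: every finite set Φ of linear maps admits a no-regret algorithm, and on a finite action set one algorithm serves for all linear maps. We study how far these results extend when rewards are bounded and regret need only vanish for each map separately. With countably many actions, a set Φ containing the constant maps is learnable in every game iff one function asymptotically bounds the growth of all its members. Consequently, no strongest form of no-regret exists, and whether every set of $\aleph_1$ maps is learnable in every game is independent of ZFC. On an arbitrary measurable action set, provided the opponent can reverse the rewards, the set of all maps is learnable iff the game's sequential Rademacher complexity is sublinear. In online classification, finite Littlestone dimension is therefore necessary even for this weak form of no-swap-regret.

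## 1 Introduction

Suppose that an agent chooses, round after round, from an infinite menu of bids, programs, or classifiers. A critic proposes a fixed rule $\phi$ for revising these choices, and asks whether the revised play would have earned more on average. In general, the agent cannot satisfy all critics at a common rate, since some action it has not yet considered may have done very well. A more modest aim is to satisfy each critic eventually. We ask when this aim can be met.

Greenwald and Jafari [9] model the critics as a set Φ of linear maps. Their Theorem 3 provides a no-regret algorithm whenever Φ is finite. Their Proposition 1 shows that, whenever the action set is finite, no-internal-regret implies no-regret for all linear maps. With infinitely many actions this implication fails: an agent who never repeats an action has no internal regret, however badly it plays.

Later work weakens both finiteness assumptions. Lehrer [11] handles countably many rules on a finite action set. Stoltz and Lugosi [16] handle all continuous maps on a compact convex set with continuous rewards. Bowling and Zinkevich [6] handle all maps that follow the edges of a graph of bounded out-degree. Dagan et al. [7] and Peng and Rubinstein [13] reduce swap regret to external regret, which handles all maps in games of finite Littlestone dimension [7].

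The impossibility results that accompany this work concern guarantees that are uniform over Φ. They do not rule out satisfying each critic eventually. For constant maps the difference is large: in online prediction, every countable union of Littlestone classes can be learned one comparator at a time (Lu [12]). We prove two converses that hold even for the weaker aim.

First, we let the rewards be arbitrary and ask which sets Φ are learnable. For the action set $\mathbb N$, we give an algorithm $\mathcal A_g$ for each growth rate $g$. We then exhibit one game in which every no-external-regret algorithm is matched, map by map, by some $\mathcal A_g$. This characterizes the sets that contain the constant maps and are learnable in every game. It also shows that, on $\mathbb N$, "finite" in Theorem 3 of [9] can be replaced by "of cardinality less than $\mathfrak b$," the bounding number, and by no weaker condition on cardinality.

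Second, we let Φ be all maps and ask in which games it is learnable. When the opponent can reverse the rewards, the answer is a uniform boundedness principle: if every critic can be satisfied eventually, then all critics can be satisfied, in expectation, at a common rate.

Section 2 gives definitions and tools. Sections 3 and 4 prove the two characterizations. Section 5 shows that the threshold $\mathfrak b$ also governs asymptotic Φ-equilibria, even if the players coordinate.

## 2 Regret

A game consists of a measurable space $A$ of actions, a set $A'$ of opponent's actions, and a reward function $r:A\times A'\to[0,1]$, measurable in its first argument. We extend $r$ to distributions by taking expectations. As in [9], a learning algorithm $\mathcal A$ draws $a_t$ from a distribution that depends on the past actions of both sides.

A *map* is a linear map $\phi:\Delta(A)\to\Delta(A)$ given by a Markov kernel $a\mapsto\phi(\delta_a)$. It is *elementary* if it comes from a measurable function on $A$, which we also write as $\phi$. The constant elementary maps form the set $\Phi_{\rm EXT}$. Against opponent's actions $y_1,y_2,\ldots$, the average regret is
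$$\bar\rho_{\phi,t}=\frac1t\sum_{s=1}^t\big(r(\phi(\delta_{a_s}),y_s)-r(a_s,y_s)\big).$$

**Definition 1.** *An algorithm is $\phi$-no-regret iff $\limsup_t\bar\rho_{\phi,t}\le0$ almost surely, for every fixed sequence $y_1,y_2,\ldots$. It is Φ-no-regret iff it is $\phi$-no-regret for each $\phi\in\Phi$. If such an algorithm exists, Φ is* learnable *in the game.*

For finite Φ this is the notion of [9]. *No-external-regret* means $\Phi_{\rm EXT}$-no-regret in this sense, so it requires no uniformity over actions.

A *word* is a finite sequence $w=(y_1,\ldots,y_t)$ of opponent's actions. Extensions of words are always proper. Let $p_s$ be the law of $a_s$ when the opponent plays $w$. This law depends only on $y_1,\ldots,y_{s-1}$. Define
$$m_w=\frac1t\sum_{s=1}^tp_s,\qquad R_\phi(w)=\mathbb E\,\bar\rho_{\phi,t}=\frac1t\sum_{s=1}^t\big(r(\phi(p_s),y_s)-r(p_s,y_s)\big).$$
We write $R_b$ when $\phi$ is constant with value $b$. Our lower bounds concern
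$$\mathrm{Reg}(\mathcal A,\phi)=\sup_{y_1,y_2,\ldots}\ \limsup_{t\to\infty}R_\phi(y_1,\ldots,y_t).$$
By Fatou's lemma, a $\phi$-no-regret algorithm has $\mathrm{Reg}(\mathcal A,\phi)\le0$.

Our algorithms use two known results. The first is the fixed-point step of [8, 9] on a finite action set. The second is Theorem 1.1 of [7]; see also [13].

**Theorem 1 (Foster and Vohra; Greenwald and Jafari).** *Let $F$ be finite. For every real matrix $X=(X_{ab})_{a,b\in F}$ there is $q\in\Delta(F)$ such that $\sum_{a,b}q(a)X_{ab}^+(u(b)-u(a))=0$ for all $u:F\to\mathbb R$.*

Here $q$ is a stationary distribution of a finite Markov chain, and it can be chosen measurably in $X$.

**Theorem 2 (Dagan, Daskalakis, Fishelson, and Golowich).** *Let $U$ be a convex set of functions $A\to[0,1]$. Consider deterministic rules that choose a finitely supported $q_s\in\Delta(A)$ after seeing $u_1,\ldots,u_{s-1}\in U$. Suppose one such rule guarantees $\sum_{s\le M}(u_s(b)-u_s(q_s))\le\epsilon M$ for all $b\in A$. Then for each $d\ge1$, with $T=M^d$, another guarantees $\sum_{s\le T}(u_s(\phi(q_s))-u_s(q_s))\le(\epsilon+1/d)T$ for all functions $\phi:A\to A$.*

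Both main lower bounds begin by luring the agent onto a chosen set of actions. The next lemma shows that a no-external-regret agent must eventually follow any bait, however small.

**Lemma 1.** *Let $\mathcal A$ be no-external-regret. Let $Y_1,Y_2,\ldots$ be a random sequence that begins with a fixed word $w$, each $Y_t$ taking finitely many values. Put $u_t(a)=\mathbb E[r(a,Y_t)\mid Y_1,\ldots,Y_{t-1}]$. Suppose there are $v\in\mathbb R$, $\kappa>0$, and a measurable $D\subseteq A$ such that, almost surely:*

1. *for all $t>|w|$, we have $u_t\le v$ on $D$ and $u_t\le v-\kappa$ off $D$;*
2. *for each $\eta>0$, some fixed action $b$ has $u_t(b)\ge v-\eta$ for all $t>|w|$.*

*Then $m_{(Y_1,\ldots,Y_t)}(D)\to1$ in probability.*

*Proof.* Fix $\eta$ and its action $b$. Along every realization, $\limsup_tR_b(Y_1,\ldots,Y_t)\le0$. By Fatou's lemma, $\limsup_t\mathbb E R_b(Y_1,\ldots,Y_t)\le0$. Since $p_s$ is determined by $Y_1,\ldots,Y_{s-1}$, for $s>|w|$ we have
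$$\mathbb E[r(b,Y_s)-r(p_s,Y_s)]=\mathbb E[u_s(b)-u_s(p_s)]\ge\kappa\,\mathbb E\,p_s(A\setminus D)-\eta.$$
Averaging over $s$ gives $\limsup_t\mathbb E\,m_{(Y_1,\ldots,Y_t)}(A\setminus D)\le\eta/\kappa$. Let $\eta\to0$. ∎

## 3 No-Regret Learning with Countably Many Actions

In this section $A=\mathbb N=\{1,2,\ldots\}$.

**Definition 2.** *A* gauge *is a function $g:\mathbb N\to\mathbb N$ with $g(a)\ge a$. The* excess *of a map $\phi$ over $g$ is*
$$e_g(\phi)=\limsup_{a\to\infty}\ \phi(\delta_a)\big(\{b:b>g(a)\}\big).$$
*A set Φ is* dominated *iff there is a gauge $g$ with $e_g(\phi)=0$ for all $\phi\in\Phi$.*

An elementary map has excess 0 if $\phi(a)\le g(a)$ for all but finitely many $a$, and excess 1 otherwise. Constant maps always have excess 0.

We first show that regret can be held down to the excess. The idea is to charge a small toll for moving outward, which makes all but finitely many actions useless. It adapts the levels and bias term of Bowling and Zinkevich [6].

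**Theorem 3.** *For every game with $A=\mathbb N$ and every gauge $g$, there is an algorithm $\mathcal A_g$ with the following property. Against any opponent, adaptive or not, almost surely,*
$$\limsup_{t\to\infty}\bar\rho_{\phi,t}\le e_g(\phi)\quad\text{for all maps }\phi\text{ simultaneously.}$$

*Proof.* Let $n_0=1$ and $n_{k+1}=\max\{n_k+1,g(1),\ldots,g(n_k)\}$. The *level* of $a$ is $h(a)=\min\{k:a\le n_k\}$. Note that $b\le g(a)$ implies $h(b)\le h(a)+1$. For $L\ge1$, put
$$F_L=\{1,\ldots,n_L\},\qquad r_L(a,y)=r(a,y)-h(a)/L,\qquad T_L=4n_L^2L^2.$$
On $F_L$ we have $|r_L|\le1$. For $b\notin F_L$,
$$r_L(b,y)<0\le r_L(1,y).\tag{1}$$

A *block of type $L$* lasts $T_L$ rounds. For $a,b\in F_L$, let $X_{ab}$ be the sum of $r_L(b,y_s)-r_L(a,y_s)$ over the rounds of the block so far in which $a_s=a$. The agent plays the distribution on $F_L$ that Theorem 1 assigns to $X$.

We bound $X$ by Blackwell's argument [3]. Each increment $\xi$ of $X$ has squared Euclidean norm at most $4n_L$, and its conditional mean is orthogonal to $X^+$. Since $\|(X+\xi)^+\|\le\|X^++\xi\|$, we get $\mathbb E\|X^+\|^2\le4n_LT_L$ at the end of the block. At that time let $Z=\sum_{a\in F_L}\max_{b\in F_L}X_{ab}$. Then $0\le Z\le2T_L$ and $Z\le\sqrt{n_L}\,\|X^+\|$. Hence, conditionally on all earlier blocks,
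$$\mathbb EZ\le2n_L\sqrt{T_L}=T_L/L.\tag{2}$$

The algorithm $\mathcal A_g$ plays blocks in succession. The type $L_j$ of block $j$ is the largest $L$ with $T_L\le T_1j^{1/4}$, so $L_j\to\infty$. Let block $j$ end at time $t_j\ge j$, with value $Z_j$. Since $\sum_jT_{L_j}^2/j^2<\infty$, the martingale strong law and (2) give
$$Z_1+\cdots+Z_j=o(t_j)\quad\text{almost surely.}\tag{3}$$

The rest of the proof is deterministic. Fix any map $\phi$ and a block of type $L$. Call $b$ *far from* $a$ if $h(b)>h(a)+\sqrt L$, and let
$$c_L=\sup_a\ \phi(\delta_a)(\{b:b\text{ is far from }a\}).$$
Suppose $a$ is played $N_a$ times in the block. Replacing it by a far action gains at most $N_a$ in the true reward. By (1), replacing it by any other action gains at most $\max_{b\in F_L}X_{ab}+N_a/\sqrt L$. So the total $\phi$-regret in the block is at most
$$Z+T_L\big(L^{-1/2}+c_L\big).\tag{4}$$

Every action far from $a$ exceeds $g(a)$. Moreover, for each fixed $a$, the set of far actions decreases to the empty set as $L\to\infty$. Using the first fact for large $a$ and the second for the finitely many others gives $\limsup_Lc_L\le e_g(\phi)$. The unfinished block at time $t$ has length $o(t)$, so (3) and (4) prove the claim. ∎

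We now show that nothing better is possible. In the *subset game*, the opponent names a finite set $S\subseteq\mathbb N$, and $r(a,S)=\mathbf 1_{a\in S}$. The key step is that the agent can be held on any action $a$ while any sufficiently remote finite set is rewarded almost constantly.

**Lemma 2.** *Let $\mathcal A$ be no-external-regret in the subset game. For every word $w$, action $a$, and $\epsilon\in(0,1)$, there is an integer $N=N(w,a,\epsilon)$ with the following property. For each finite $B\subseteq\{N+1,N+2,\ldots\}$, some extension $w'$ of $w$ satisfies*
$$R_\phi(w')\ge\phi(\delta_a)(B)-4\epsilon\quad\text{for all maps }\phi.\tag{5}$$

*Proof.* Call a finite set $B$ *bad* if no extension satisfies (5). If no $N$ works, we can choose pairwise disjoint bad sets $B_1,B_2,\ldots$, none of which contains $a$.

Extend $w$ at random. In round $s>|w|$, the set $Y_s$ includes $a$ with probability $\epsilon/2$. It includes each whole set $B_j$ with $j\le2^{s^2}$ with probability $\epsilon/4$, and it includes nothing else. All these choices are independent. As $t\to\infty$, each of the following events has probability tending to 1:

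1. $m_{(Y_1,\ldots,Y_t)}(\{a\})\ge1-\epsilon$.
2. $a\in Y_s$ for at most $\epsilon t$ of the rounds $s\le t$.
3. For some $j$, we have $B_j\subseteq Y_s$ for all $s$ with $\epsilon t<s\le t$.

For the first event, apply Lemma 1 with $D=\{a\}$, $v=\epsilon/2$, and $\kappa=\epsilon/4$. For the second, use the law of large numbers. For the third, let $\epsilon t>|w|$. Every $j\le2^{\epsilon^2t^2}$ is eligible in all the rounds concerned. These indices succeed independently, each with probability at least $(\epsilon/4)^t$. Thus all of them fail with probability at most $\exp(-\lfloor2^{\epsilon^2t^2}\rfloor(\epsilon/4)^t)$, which tends to 0.

Choose a realization $w'=(S_1,\ldots,S_t)$, with $t>|w|$, in all three events. The agent's average reward satisfies
$$\frac1t\sum_sr(p_s,S_s)\le\frac1t\sum_s\big(\mathbf 1_{a\in S_s}+1-p_s(\{a\})\big)\le2\epsilon.$$
For every $\phi$, the revised play earns
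$$\frac1t\sum_sr(\phi(p_s),S_s)\ge\phi(\delta_a)(B_j)\cdot\frac1t\sum_{s>\epsilon t}p_s(\{a\})\ge\phi(\delta_a)(B_j)-2\epsilon.$$
So $B_j$ is not bad, a contradiction. ∎

It matters that $N$ is fixed before $B$ and $\phi$. This lets us extract one gauge from the algorithm, by a diagonalization in the style of Blum and Blum's locking sequences [5].

**Theorem 4.** *For every no-external-regret algorithm $\mathcal A$ in the subset game, there is a gauge $g$ such that $\mathrm{Reg}(\mathcal A,\phi)\ge e_g(\phi)$ for all maps $\phi$.*

*Proof.* There are countably many pairs consisting of a word and an integer $k\ge2$. List them as $(w^i,k^i)$, $i\in\mathbb N$, and let
$$g(a)=\max\Big\{a,\ \max_{i\le a}N(w^i,a,1/k^i)\Big\}.$$
Fix $\phi$, and let $w_1$ be the empty word. Given $w_{k-1}$, let $i$ be the index of $(w_{k-1},k)$. By the definition of excess, there are $a\ge i$ and a finite set $B$ of actions above $g(a)$ with $\phi(\delta_a)(B)>e_g(\phi)-1/k$. Since $g(a)\ge N(w_{k-1},a,1/k)$, Lemma 2 gives an extension $w_k$ with $R_\phi(w_k)\ge e_g(\phi)-5/k$. The words $w_k$ are prefixes of one infinite sequence, which witnesses the claim. ∎

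**Corollary 1.** *Let $A=\mathbb N$ and $\Phi\supseteq\Phi_{\rm EXT}$. The following are equivalent: Φ is learnable in every game; Φ is learnable in the subset game; Φ is dominated. No set with these properties is maximal under inclusion.*

*Proof.* Theorem 4 shows that the second property implies the third, and Theorem 3 that the third implies the first. If $g$ dominates Φ, then the map $a\mapsto g(a)+1$ lies outside Φ, and $g+1$ dominates both it and Φ. ∎

Thus no form of no-regret is strongest. Indeed, every no-external-regret algorithm in the subset game has $\mathrm{Reg}(\mathcal A,\phi)=1$, the largest possible value, for some elementary map $\phi$.

The *bounding number* $\mathfrak b$ is the least cardinality of a family of functions $\mathbb N\to\mathbb N$ such that no single function eventually exceeds each member. It is uncountable. It equals $\aleph_1$ under the continuum hypothesis, and exceeds $\aleph_1$ under Martin's axiom with the negation of that hypothesis [4].

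**Corollary 2.** *Let $A=\mathbb N$. Every set of fewer than $\mathfrak b$ maps is learnable in every game, and some set of $\mathfrak b$ elementary maps is not learnable in the subset game. Hence ZFC, if consistent, neither proves nor refutes that every set of $\aleph_1$ maps is learnable in every game.*

*Proof.* For each $\phi$, choose a gauge $g_\phi$ such that $\phi(\delta_a)$ has mass at most $1/a$ above $g_\phi(a)$. If $|\Phi|<\mathfrak b$, one gauge eventually exceeds each $g_\phi$, and Theorem 3 applies. Conversely, an unbounded family of size $\mathfrak b$, together with $\Phi_{\rm EXT}$, is not dominated, and Corollary 1 applies. ∎

Ben-David et al. [1] proved an earlier independence result in learning theory. It concerns a statistical problem on an uncountable domain, and uses sample compression.

## 4 No-Regret Learning for All Maps

We now fix a game on an arbitrary measurable space $A$, and ask whether one algorithm can serve for all maps.

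**Definition 3.** *A game is* reversible *iff each $y\in A'$ has an opposite $-y\in A'$ with $r(a,-y)=1-r(a,y)$ for all $a\in A$.*

In a reversible game, put $f=r-\frac12$. A *tree* is a finite full binary tree whose internal nodes are labeled by elements of $A'$. Walk down from the root using independent fair signs. At a node labeled $y$, emit $y$ or $-y$ according to the sign drawn there. This generates a random word $Y_1,\ldots,Y_\tau$ in which each $f(a,Y_t)$ has mean zero given the earlier signs. The sequential Rademacher complexity of Rakhlin, Sridharan, and Tewari [15] is
$$W_T=\sup\ \mathbb E\sup_{a\in A}\sum_{t=1}^Tf(a,Y_t),$$
where the outer supremum is over trees with all leaves at depth $T$. Since $W_{S+T}\le W_S+W_T$, we may define
$$\beta=\lim_TW_T/T=\inf_TW_T/T\in[0,\tfrac12].$$

**Theorem 5.** *In a reversible game, the set of all maps is learnable iff $\beta=0$. More precisely:*

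*(a) If $\beta>0$, then every no-external-regret algorithm $\mathcal A$ has $\mathrm{Reg}(\mathcal A,\phi)\ge\beta$ for some elementary map $\phi$ with countable range.*

*(b) If $\beta=0$, then some algorithm is no-regret for all maps, and satisfies $R_\phi(w)\le o(1)$ as $|w|\to\infty$, uniformly in $\phi$ and $w$.*

Part (b) is essentially known [7, 15], and part (a) is the new direction. A deep tree produces large regret against some action, but that action changes with the horizon. We need a single map that succeeds infinitely often. To obtain one, we drive the agent onto nearly disjoint sets in successive phases. The agent's own action then tells the map which replacement to use.

**Lemma 3.** *Let $\beta>0$. For every $m\in\Delta(A)$ and $\epsilon>0$, there is a finitely supported distribution $\mu$ on $A'$ such that $\sup_af(a,\mu)\ge\beta/2$ and the set $D=\{a:f(a,\mu)>\beta/4\}$ has $m(D)\le\epsilon$.*

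*Proof.* Take $n>8/(\epsilon\beta^3)$ and a tree of depth $n$ with $\mathbb E\sup_a\sum_tf(a,Y_t)\ge3\beta n/4$. Let $\mu$ be the empirical distribution of its random word. Since $f\le\frac12$, the event $\sup_af(a,\mu)\ge\beta/2$ has probability at least $\beta/2$.

For each fixed $a$, orthogonality of martingale differences gives $\mathbb Ef(a,\mu)^2\le1/(4n)$. Hence $\Pr(a\in D)\le4/(n\beta^2)$. Integrating over $m$ and applying Markov's inequality,
$$\Pr(m(D)>\epsilon)\le\frac4{n\beta^2\epsilon}<\frac\beta2.$$
Some realization therefore has both properties. ∎

**Lemma 4.** *Let $\beta>0$, and let $\mathcal A$ be no-external-regret. For every word $w$, $m\in\Delta(A)$, and $\epsilon\in(0,1)$, there are an extension $w'$, a measurable set $D$, and an action $b$ with*
$$m(D)\le\epsilon,\qquad m_{w'}(D)\ge1-\epsilon,\qquad R_b(w')\ge\beta-2\epsilon.$$

*Proof.* Take $\mu$ and $D$ from Lemma 3. Choose times $|w|=t_0<t_1<\cdots$ with $t_{j-1}/t_j\to0$, and put $\ell_j=t_j-t_{j-1}$. Independently for each $j$, fill rounds $t_{j-1}+1,\ldots,t_j$ with the random word of a tree of depth $\ell_j$ whose expected supremum is at least $\beta\ell_j-1$. Then replace each of these letters, independently with probability $\epsilon$, by a draw from $\mu$. Call the resulting extension of $w$ the sequence $Y$.

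For $t>|w|$, the conditional mean reward of each action $a$ is $\frac12+\epsilon f(a,\mu)$. Lemma 1 applies with $v=\frac12+\epsilon\sup_af(a,\mu)$ and $\kappa=\epsilon\beta/4$. Thus the event
$$G_j=\{m_{(Y_1,\ldots,Y_{t_j})}(D)\ge1-\epsilon\}$$
has probability tending to 1.

Let $V_j=\sup_bR_b(Y_1,\ldots,Y_{t_j})\in[-1,1]$. Each replacement changes $f(b,\cdot)$ by at most 1, for all $b$. Also, $\mathbb Ef(p_s,Y_s)\le\epsilon/2$ for $s>|w|$. Charging 1 for each round up to $t_{j-1}$, we obtain
$$t_j\,\mathbb EV_j\ge(\beta\ell_j-1)-\epsilon\ell_j-\tfrac\epsilon2\ell_j-t_{j-1}.$$
Hence $\liminf_j\mathbb EV_j\ge\beta-3\epsilon/2$. For large $j$, some realization in $G_j$ therefore has $V_j>\beta-2\epsilon$. Take it as $w'$, and choose $b$ accordingly. ∎

*Proof of Theorem 5.* (a) We use a gliding hump, as in the classical proof of the uniform boundedness principle. Let $w_0$ be empty. Given $w_1,\ldots,w_{k-1}$, apply Lemma 4 to $w_{k-1}$, with $\epsilon=2^{-k}/k$ and with $m$ the average of $m_{w_1},\ldots,m_{w_{k-1}}$. For $k=1$, take any $m$. We obtain $w_k$, $D_k$, and $b_k$ such that
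$$m_{w_j}(D_k)\le2^{-k}\ \ (1\le j<k),\qquad m_{w_k}(D_k)\ge1-2^{-k},\qquad R_{b_k}(w_k)\ge\beta-2^{1-k}.$$
The sets $E_k=D_k\setminus\bigcup_{l>k}D_l$ are measurable and pairwise disjoint, and $m_{w_k}(E_k)\ge1-2^{1-k}$.

Define $\phi$ to equal $b_k$ on $E_k$, and $b_1$ outside all these sets. For every $p$ and $y$, we have $r(\phi(p),y)\ge r(b_k,y)-p(A\setminus E_k)$. Therefore
$$R_\phi(w_k)\ge R_{b_k}(w_k)-m_{w_k}(A\setminus E_k)\ge\beta-2^{2-k}.$$
The words $w_k$ are prefixes of one sequence, so $\mathrm{Reg}(\mathcal A,\phi)\ge\beta$. An algorithm that served for all maps would be no-external-regret, so none exists.

(b) To avoid topological assumptions on $A$, we verify the hypothesis of Theorem 2 directly, using a potential in the style of Pisier [14]. Fix $\epsilon>0$ and $n\ge2$ with $W_n\le\epsilon n$. For bounded $S:A\to\mathbb R$, define
$$\Psi(S)=\sup\ \mathbb E\Big[\sup_a\Big(S(a)+\sum_{t\le\tau}f(a,Y_t)\Big)-\epsilon\tau\Big],$$
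where the outer supremum is over all trees, including the one-node tree. Then $\Psi$ is convex, and
$$\sup S\le\Psi(S)\le\sup S+\epsilon n.\tag{6}$$
For the upper bound, cut the walk into stretches of $n$ steps. At most $\tau/n+1$ stretches are begun. Each adds at most $W_n$ to the supremum in conditional expectation. This holds also for a stretch that may stop early, by completing its subtree and applying Jensen's inequality.

Let $x=f(\cdot,y)$. Joining two trees under a root labeled $y$ shows that
$$\Psi(S+x)+\Psi(S-x)\le2\Psi(S)+2\epsilon.$$
Choose a tree, and an action at each leaf, that together attain $\Psi(S)$ to within $\epsilon$. Let $q(S)$ be the law of the action at the random leaf. It is finitely supported. The same choices show that $\Psi(S-x)\ge\Psi(S)-\epsilon-x(q(S))$. Consequently,
$$\Psi(S+x)\le\Psi(S)+x(q(S))+3\epsilon.\tag{7}$$
By convexity, (7) holds for all $x$ in the convex hull of the functions $f(\cdot,y)$. By (6) and (7), playing $q(x_1+\cdots+x_{s-1})$ in round $s$ gives external regret at most $4\epsilon n$ over $n$ rounds.

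Theorem 2 now yields a finite-horizon rule with average regret at most $5\epsilon$ against all functions. Its distributions are finitely supported, so the same bound holds for all kernels. Run these rules in successive blocks, letting $\epsilon\to0$ so slowly that block $j$ has length $O(j^{1/4})$. This gives the uniform bound on $R_\phi$. Against a fixed sequence the agent's actions are independent, so the strong law gives $\phi$-no-regret for each $\phi$. ∎

In *online classification*, the agent picks a classifier from a class $H\subseteq\{0,1\}^{\mathcal X}$, the opponent simultaneously picks a point and a label, and the reward indicates whether the classifier is correct.

**Corollary 3.** *In online classification, the set of all maps on $H$ is learnable iff $H$ has finite Littlestone dimension. If the dimension is infinite, every no-external-regret algorithm has $\mathrm{Reg}(\mathcal A,\phi)\ge\frac12$ for some elementary $\phi$.*

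*Proof.* Flipping the label reverses the reward. If the dimension is infinite, shattered trees give $W_T=T/2$. If it is finite, the minimax prediction regret is $o(T)$ [2]. This regret is at least $W_T$, because any predictor earns $T/2$ in expectation on the word of a tree. ∎

For example, the thresholds at rational points form a countable class of infinite Littlestone dimension. Every countable set of maps on this class is learnable, by Corollary 2. Yet every algorithm has regret for some map.

## 5 Φ-Equilibrium

Now let finitely many players each have action set $\mathbb N$ and a reward function $r_i$ with values in $[0,1]$. For a joint distribution $z$, let $\gamma_{i,\phi}(z)$ be player $i$'s expected gain from applying $\phi$ to its own action. Infinite games need not have countably additive correlated equilibria [10]. We therefore work with the property that the proof of Theorem 4 in [9] establishes.

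**Definition 4.** *A sequence $z_1,z_2,\ldots$ of joint distributions is an* asymptotic Φ-equilibrium *iff $\limsup_t\gamma_{i,\phi}(z_t)\le0$ for every player $i$ and every $\phi\in\Phi$.*

Our example is a variant of Wald's game of naming the larger number [17]. In the two-player *number game*,
$$r_i(a_1,a_2)=\tfrac12\Big(\mathbf 1_{a_i>a_{3-i}}+1-\frac1{a_i}\Big).$$
Call an elementary map *expanding* if it is nondecreasing and $\phi(a)>a$ for all $a$.

**Theorem 6.** *If $g$ dominates Φ and every player uses $\mathcal A_g$, then the empirical distributions of play almost surely form an asymptotic Φ-equilibrium. Conversely, if Φ is a nonempty set of expanding maps and the number game has an asymptotic Φ-equilibrium, then Φ is dominated.*

*Proof.* At the empirical distribution through time $t$, the gain $\gamma_{i,\phi}$ equals player $i$'s average regret $\bar\rho_{\phi,t}$. Theorem 3 covers adaptive opponents and all maps simultaneously, so the first claim follows.

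For the converse, let $(z_t)$ be an asymptotic Φ-equilibrium. An expanding map gains at least $1/(2a(a+1))$ whenever the player's own action is $a$. Since Φ is nonempty, $z_t(a_i=a)\to0$ for every $i$ and $a$. So for each $a$ we can choose $t(a)\ge a$ and $g(a)\ge a$ with
$$z_{t(a)}\big(\{a,\ldots,g(a)\}^2\big)>\tfrac12.\tag{8}$$

Suppose that $\phi\in\Phi$ and $\phi(a)>g(a)$. On the square in (8), either player names the larger number by applying $\phi$, whereas at most one of them did so before. The two gains thus sum to at least $\frac12$ on the square, and they are nonnegative elsewhere. Hence
$$\gamma_{1,\phi}(z_{t(a)})+\gamma_{2,\phi}(z_{t(a)})\ge\tfrac14.$$
Since $t(a)\to\infty$, this can hold for only finitely many $a$. Therefore $e_g(\phi)=0$. ∎

**Corollary 4.** *The least cardinality of a set Φ for which some game with action sets $\mathbb N$ has no asymptotic Φ-equilibrium is $\mathfrak b$.*

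*Proof.* Smaller sets are dominated, as in Corollary 2. For the converse, take an unbounded family of size $\mathfrak b$, and replace each member $\psi$ by the expanding map $a\mapsto a+\max_{b\le a}\psi(b)$. The resulting set is not dominated, so Theorem 6 applies. ∎

The same obstruction appears for a countable set of maps if the algorithm must be *computable*, meaning that its probabilities can be computed from the history to any desired accuracy.

**Corollary 5.** *In the number game, the set of computable elementary maps is learnable, but not by any computable algorithm.*

*Proof.* The set is countable, so Corollary 2 gives learnability. Suppose a computable algorithm learns it. Let both players draw their actions independently in each round, from the laws $p_s$ that this algorithm assigns to the other player's past actions. Let $z_t$ be the expected empirical distribution. Then $\gamma_{i,\phi}(z_t)$ is the expectation of $R_\phi$ on the other player's word. By Fatou's lemma, $(z_t)$ is an asymptotic equilibrium for the computable expanding maps.

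The $z_t$-probability of a finite square is a countable sum of products of computable probabilities, so it can be approximated effectively from below. A search therefore finds computable $t(a)$ and $g(a)$ satisfying (8). The computable expanding map $a\mapsto a+\max_{b\le a}g(b)$ exceeds $g$ everywhere, contradicting the last step in the proof of Theorem 6. ∎

## 6 Conclusion

We studied Φ-no-regret when each map is considered separately. On a countable action set, a set of maps containing the constants is learnable in all games exactly when it is dominated. The single strongest form of no-regret in [9] gives way to a hierarchy of growth rates with no top, and the exact cardinality threshold is $\mathfrak b$. In reversible games, learning all maps one at a time is possible only if they can be learned at a common rate.

Two restrictions remain. Corollary 1 assumes that Φ contains the constant maps. Without them an undominated set can be learnable, for instance if all its members fix one action. Theorem 5 assumes reversibility. Without it, a dominant action makes every map learnable, however complex the rest of the game is. We leave open a characterization of learnability for an arbitrary game paired with an arbitrary set Φ.
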